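# Sensor Selection for Hypothesis Testing with Independent Sensors: $\mathrm{NP}^{\mathrm{PP}}$-Completeness and Inapproximability

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study how to choose a given number of sensors to minimize the miss probability of the Neyman-Pearson detector when the sensors are independent under each hypothesis. The usual Kullback-Leibler surrogate is then optimized by sorting. We show that the problem itself is $\mathrm{NP}^{\mathrm{PP}}$-complete for every fixed rational false-alarm rate in $(0,1)$. This holds even for one-bit sensors whose probabilities are rationals in $[1/3,2/3]$, written in binary. With unrestricted rational probabilities, approximating the optimal miss probability within a factor $2^{N^{1-\epsilon}}$ is NP-hard, where $N$ is the input length. If each sensor thresholds a signal in Gaussian noise and is specified by its threshold and signal amplitude, approximation within $2^{2^{N^{1-\epsilon}}}$ is $\mathrm{NP}^{\mathrm{PP}}$-hard. Hence, unless the polynomial hierarchy collapses, exactly optimizing a polynomial-time computable surrogate guarantees neither optimality in the first model nor this factor in the second. The approximation results concern ratios of miss probabilities, and these probabilities are very small in our instances.

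## I. Introduction

A detection system can often use only a few of the available sensors. The natural goal is to choose those that minimize the miss probability at a prescribed false-alarm rate. Since the miss probability rarely has a closed form, it is usually replaced by a surrogate such as the Kullback-Leibler (KL) or Chernoff distance [1]–[4]. This raises two questions. How hard is the original problem? Can some better surrogate capture it?

Ye and Sundaram [1] proved that Sensor Selection for the Neyman-Pearson detector (SSNP) is NP-hard, and analyzed greedy algorithms for the KL surrogate. Their hard instances use correlated Gaussian noise. On these instances the KL distance ranks the selections correctly, so an NP oracle suffices to solve them. For independent sensors of equal cost, the surrogate is additive and the greedy algorithm optimizes it exactly (see [3]). We show that this apparently easy case is harder than the instances of [1], unless the polynomial hierarchy collapses.

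It has long been known that the best set of independent binary measurements need not consist of the individually best ones [5], [6]. For independent voters with costs, minimizing the Bayes error is NP-hard [7]. Computing the total variation distance between two given product distributions is #P-complete [8], as is a closely related problem in differential privacy [9].

The closest result is due to Krause and Guestrin [10]. They proved that optimizing the value of information is PP-hard in naive Bayes models, and that subset selection is $\mathrm{NP}^{\mathrm{PP}}$-complete in polytrees, whose dependencies can simulate a Boolean formula. We obtain $\mathrm{NP}^{\mathrm{PP}}$-completeness with no conditional dependence, two hypotheses, binary measurements and unit costs.

Our contributions, all for independent sensors of equal cost and a fixed false-alarm rate, are the following. First, we determine the exact complexity of SSNP with explicitly listed probabilities, and of its Bayesian counterpart (Theorem 1 and Corollary 1). Second, we prove the two inapproximability results in the abstract, even when the false-alarm constraint is slightly relaxed (Theorem 2). Third, we deduce limits that apply to every efficiently computable surrogate (Corollary 2).

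The main difficulty is to make a single value of the objective reveal a count. The miss probability sums over a whole halfspace of outcomes. One can isolate the outcomes on its boundary by subtracting several values of the objective, but an optimizer over selections performs no such subtraction. We construct independent sensors that carry out the cancellation themselves (Lemma 2).

### A. Notation and terminology

Write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$ and $c(J)=\sum_{j\in J}c_j$. The remainder $x\bmod M$ lies in $[0,M)$, and $\{x\}=x\bmod 1$. Let $\nabla g(t)=g(t)-g(t-1)$. The symbols $P$ and $\mathbb E$ refer to the null hypothesis, and $P_1$ refers to the alternative. The standard normal distribution function is $\Phi$.

The class PP has the complete problem MAJSAT, which asks whether more than half of all assignments satisfy a given formula. The class $\mathrm{NP}^{\mathrm{PP}}$ is NP with a PP oracle, or equivalently with a #P oracle. The polynomial hierarchy PH is contained in $\mathrm P^{\mathrm{PP}}$ [11]. Numbers are written in binary, and our hardness results for decision problems use polynomial-time many-one reductions.

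## II. Problem Formulation

There are two hypotheses $H_0,H_1$ and $n$ candidate sensors with measurements $X_1,\dots,X_n$. For a selection $S\subseteq[n]$, let $L_S$ be the likelihood ratio of $H_1$ to $H_0$ based on $(X_i)_{i\in S}$. A detector is a function $\phi$ of these measurements with values in $[0,1]$, giving the probability of deciding $H_1$. The Neyman-Pearson detector attains the miss probability

$$P_m(S,\alpha)=\min\{\mathbb E[(1-\phi)L_S]:\ \mathbb E\phi\le\alpha\}. \tag{1}$$

It compares $L_S$ with a threshold and randomizes on ties so that $\mathbb E\phi=\alpha$.

*Assumption 1:* The measurements are independent under each hypothesis, and every sensor has unit cost. □

We consider two ways of specifying the sensors.

- In a **tabulated instance**, each $X_i$ takes finitely many values, whose probabilities under both hypotheses are listed as positive rationals.
- In a **one-bit Gaussian instance**, sensor $i$ is given by rationals $\zeta_i,\theta_i$. It observes a variable distributed as $\mathcal N(0,1)$ under $H_0$ and $\mathcal N(\theta_i,1)$ under $H_1$. It reports $X_i=1$ if this variable is at most $\zeta_i$, and $X_i=0$ otherwise.

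For binary sensors, write $p_i=P(X_i=1)$ and $q_i=P_1(X_i=1)$. Throughout, $\alpha\in(0,1)$ is an arbitrary fixed rational.

*Problem 1:* (SSNP) Given sensors satisfying Assumption 1 and a budget $\Omega\in[n]$, find a selection attaining

$$\mathrm{OPT}(\alpha)=\min_{|S|\le\Omega}P_m(S,\alpha).$$

The decision version asks whether $\mathrm{OPT}(\alpha)\le\beta$ for a given rational $\beta$. □

Adding a sensor never increases $P_m$, so we only consider selections with $|S|=\Omega$.

## III. Complexity of SSNP

All our reductions start from the following problem.

*Problem 2:* (Subset Sum Design, SSD) We are given nonnegative integers $a_1,\dots,a_\ell$, $c_1,\dots,c_m$ and $B$, and positive integers $K$ and $d\le k\le m$. For $J\subseteq[m]$, let $\nu(J)$ count the pairs $(I,J')$ with

$$I\subseteq[\ell],\qquad J'\subseteq J,\qquad |J'|=d,\qquad a(I)+c(J')=B.$$

We only use instances in which all such pairs have the same given size $|I|=b$. Decide whether $\nu(J)\ge K$ for some $J$ with $|J|=k$. □

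We write $Q=1+B+a([\ell])+c([m])$. The next lemma uses standard encodings and is proved in the Appendix.

*Lemma 1:* (a) SSD is $\mathrm{NP}^{\mathrm{PP}}$-hard when $d=k$.

(b) SSD is NP-hard when $d=2$, $b=1$, and $Q$ and $K$ are bounded by a polynomial in $m$. □

We now define the part of the construction that performs the cancellation. For the moment each binary sensor has only a null probability $p_i$ and a *weight* $w_i$. The weights will later determine the $q_i$.

*Definition 1:* (Core) Take an order $s\in\{1,2\}$, a level $\lambda\in\{\alpha,1-\alpha\}$, a rational $\pi\in(0,1/2]$, and $M=2^h\ge32$ with $M>4a([\ell])$. Let $r$ be the least integer with

$$2^r\min(\lambda,1-\lambda)\ge3(\ell+h+4)+4,$$

and let $R=2^rM$. The *core* consists of the following sensors.

| Type | Weights | $p_i$ |
|---|---|---|
| item | $2M+a_j$ for $j\in[\ell]$ | $\pi$ |
| filter | $2M+2^j$ for $0\le j\le h-2$, and $s+1$ copies of $2M+M/2+1$ | $1/2$ |
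| tuning | $4M$ | $p_*\in[3/8,5/8]$ |
| spare | $M$ | $1/2$ |
| ladder | $2^jM$ for $0\le j<r$ | $1/2$ |

□

Let $W=\sum w_iX_i$, summed over the core. Then $W=Y+Mu$, where $Y$ is the sum over the non-ladder sensors, and $u$ is uniform on $\{0,\dots,2^r-1\}$ and independent of $Y$. Let $A=\sum_ja_jX_j$, summed over the items. With congruences taken modulo $M$, define

$$t_0=\mathbb EY-\tfrac M2+(1-\lambda)R=\mathbb EW+(\tfrac12-\lambda)R,$$

$$g(t)=P(A\equiv t)-P(A\equiv t-M/2),\qquad t\in\mathbb Z.$$

We record three immediate facts.

- **(F1)** As $p_*$ varies, $t_0$ sweeps an interval of length $M$. Thus we can give $t_0$ any rational residue modulo $M$.
- **(F2)** We have $0\le Y\le3(\ell+h+4)M$. If $y$ lies in this range and $|t-t_0|\le2M$, then $M\le t-y\le R-M$.
- **(F3)** We have $|g|\le1$ and $g(t+M/2)=-g(t)$, so $g$ averages to zero over a period. Also, $g(t)=P(A=t)$ for $|t|\le M/4$.

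The next lemma expresses two tail quantities of $W$ as explicit polynomials plus a multiple of $g$.

*Lemma 2:* Let $t$ be an integer with $|t-t_0|\le2M$.

(a) If $s=1$, then
$$R\,P(W\ge t)=\lambda R+t_0-t+\tfrac12-\tfrac12g(t-1).$$

(b) If $s=2$, then, with $C_0=\mathrm{Var}(Y)-(M^2+2)/12$,
$$2R\,\mathbb E(W-t)_+=(t_0+\lambda R-t)^2+C_0+\tfrac12g(t-1).$$
□

*Proof:* Modulo $z^M-1$, we have

$$(1+z^{M/2+1})^{s+1}\sum_{j=0}^{M/2-1}z^j=2^s\sum_{j=0}^{M-1}z^j+(1-z^{M/2})(1-z)^s. \tag{2}$$

To verify this, evaluate at the $M$th roots of unity. Both sides equal $2^sM$ at $z=1$, vanish when $z\ne1$ and $z^{M/2}=1$, and equal $2(1-z)^s$ when $z^{M/2}=-1$.

Divided by $2^sM$, the left side of (2) is the generating function of the weighted sum of the filter sensors modulo $M$. Since $Y$ is congruent to this sum plus $A$,

$$M\,P(Y\equiv t)=1+2^{-s}\nabla^sg(t)\qquad\text{for all }t\in\mathbb Z. \tag{3}$$

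*Proof of (a):* For $0\le x\le R$, we have $R\,P(Mu\ge x)=R-x-((-x)\bmod M)$. By (F2) we may take $x=t-Y$, which gives

$$R\,P(W\ge t)=R-t+\mathbb EY-f_1(t),\qquad f_1(t)=\mathbb E[(Y-t)\bmod M].$$

By (3), for every integer $t$,

$$f_1(t+1)-f_1(t)=M\,P(Y\equiv t)-1=\tfrac12\nabla g(t).$$

Hence $f_1(t)-\frac12g(t-1)$ is constant. Averaging over a period shows that the constant is $(M-1)/2$, and (a) follows.

*Proof of (b):* For $0\le x\le R$,

$$2R\,\mathbb E(Mu-x)_+=(R-\tfrac M2-x)^2-(\tfrac M2-(x\bmod M))^2.$$

Indeed, both sides equal $(R-x)(R-M-x)$ at multiples of $M$, and both interpolate linearly between them. Taking $x=t-Y$ gives

$$2R\,\mathbb E(W-t)_+=(t_0+\lambda R-t)^2+\mathrm{Var}(Y)-f_2(t),$$

where $f_2(t)=\mathbb E(\frac M2-((t-Y)\bmod M))^2$. By (3), for every integer $t$,

$$f_2(t+1)-2f_2(t)+f_2(t-1)=2-2M\,P(Y\equiv t)=-\tfrac12\nabla^2g(t).$$

Thus $f_2(t)+\frac12g(t-1)$ is periodic and has zero second difference, so it is constant. Its average is $\frac1M\sum_{j=0}^{M-1}(\frac M2-j)^2=(M^2+2)/12$. ■

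With unit costs, we must also ensure that no core sensor is worth trading away. The next lemma, proved in the Appendix, shows that each one is decisive with substantial probability.

*Lemma 3:* Let $t$ be an integer with $|t-t_0|\le2M$. For any core sensor $i$, the sum $W'=W-w_iX_i$ satisfies

$$P\big(M/4\le t-W'\le w_i-M/4\big)\ge2^{-r}/4.$$
□

Each reduction adds $m$ *selector* sensors to the core, one for each $c_j$, and sets $\Omega$ to the size of the core plus $k$. A selection of size $\Omega$ is *good* if it consists of the core and a set $J$ of selectors with $\nu(J)\ge K$. Otherwise it is *bad*. A good selection exists exactly when the SSD instance has answer yes.

*Theorem 1:* For every fixed rational $\alpha\in(0,1)$, the decision version of SSNP on tabulated instances is $\mathrm{NP}^{\mathrm{PP}}$-complete. It remains so for binary sensors with all $p_i,q_i\in[1/3,2/3]$. □

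*Proof:* For membership, guess $S$ and an outcome $x$. A #P oracle gives the exact probabilities of $L_S>L_S(x)$ and $L_S=L_S(x)$ under both hypotheses. From these we verify that $L_S(x)$ is a Neyman-Pearson threshold and compute $P_m(S,\alpha)$.

For hardness, take an SSD instance with $d=k$.

*Step 1: Weights and null probabilities.* Set

$$\Delta=2^{-k-\ell-1},\qquad D=2^{k+\ell+6}Q^2.$$

Use the core with $s=2$, $\lambda=\alpha$, $\pi=1/2$, and the least $h$ for which $M\ge64\cdot2^rmD$. Since $2^r=O(\ell+h)$, this $h$ is polynomial in the input length. By (F1), make $t_0$ an integer with

$$t_0\equiv1+B+kD. \tag{4}$$

Give selector $j$ the parameters

$$w_j=D+c_j+\frac{D^2}{D+c_j},\qquad p_j=\frac{D^2}{D^2+(D+c_j)^2}.$$

The centered variable $Z_j=w_j(X_j-p_j)$ takes the values $D+c_j$ and $-D^2/(D+c_j)$. Its variance is therefore $D^2$ for every $j$. Moreover,

$$|p_j-\tfrac12|\le\frac{c_j}{2D},\qquad |Z_j-D(2X_j-1)-c_j|\le\frac{c_j^2}{D}. \tag{5}$$

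For any set $S$ of sensors, define

$$T_S=\sum_{i\in S}w_i(X_i-p_i),\qquad F_S(t)=2R\big(\alpha(t-\mathbb EW)+\mathbb E(T_S+\mathbb EW-t)_+\big).$$

The function $F_S(t)$ is convex in $t$. By Jensen's inequality, it does not decrease when $S$ is enlarged. Linear programming duality gives

$$\min_{t\in\mathbb R}F_S(t)=2R\max\{\mathbb E[\phi T_S]:\ 0\le\phi\le1,\ \mathbb E\phi=\alpha\}. \tag{6}$$

*Step 2: Selections containing the core.* Extend $g$ to $\mathbb R$ by linear interpolation, and set

$$\chi(t)=\{t\}(1-\{t\})+\tfrac12g(t-1).$$

Then $|\chi|\le1$ and $\chi$ is 2-Lipschitz. Since $W$ is integer valued, interpolating Lemma 2(b) gives

$$2R\,\mathbb E(W-t)_+=(t_0+\alpha R-t)^2+C_0+\chi(t) \tag{7}$$

for all real $t$ with $|t-t_0|\le2M$.

Let $S$ consist of the core and a set $J$ of $k$ selectors. The sum $Z=\sum_{j\in J}Z_j$ has mean zero and variance $kD^2$, and $|Z|\le M$. Applying (7) at $t-Z$ and averaging, we obtain for $|t-t_0|\le2$ that

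$$F_S(t)=C+(t-t_0)^2+\mathbb E\chi(t-Z),\qquad C=\alpha(1-\alpha)R^2+C_0+kD^2. \tag{8}$$

The constant $C$ does not depend on $J$ and is computable in polynomial time. By (8), $F_S(t_0\pm2)>F_S(t_0)$, so convexity places the global minimum of $F_S$ in $[t_0-2,t_0+2]$.

Let $\xi_1,\dots,\xi_k$ be independent uniform signs, and put

$$\bar\chi(t)=\mathbb E\,\chi\Big(t-c(J)-D\sum_j\xi_j\Big).$$

By (5), the signs $(2X_j-1)_{j\in J}$ are within total variation distance $Q/(2D)$ of uniform. Together with the Lipschitz bound, this gives

$$|\mathbb E\chi(t-Z)-\bar\chi(t)|\le2Q^2/D+Q/D\le\Delta/8. \tag{9}$$

The function $(t-t_0)^2+\bar\chi(t)$ is linear between consecutive integers, and $|\bar\chi|\le1/2$ at integers. Its minimum is therefore $\bar\chi(t_0)$.

If $v$ of the signs are negative, then (4) and (F3) give

$$\chi\Big(t_0-c(J)-D\sum_j\xi_j\Big)=\tfrac12P\big(A=B-c(J)+2vD\big).$$

This is $2^{-\ell-1}\nu(J)$ for $v=0$. It is zero for $v\ge1$, since $D\ge Q$. Hence $\bar\chi(t_0)=\Delta\nu(J)$, and (8) and (9) show that

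$$\min_tF_S(t)\ \text{ and }\ F_S(t_0)\ \text{ both lie within }\Delta/8\text{ of }C+\Delta\nu(J). \tag{10}$$

*Step 3: Selections missing a core sensor.* Let $\mathcal C$ denote the core, and suppose that $S$ omits $i\in\mathcal C$. Condition on $x=t_0-W'$, where $W'=W-w_iX_i$. Adding sensor $i$ to $\mathcal C\setminus\{i\}$ increases the conditional expectation in the definition of $F$ by

$$\mathbb E(w_iX_i-x)_+-(p_iw_i-x)_+\ge0.$$

On the event in Lemma 3, this increase equals $\min\{p_i(w_i-x),(1-p_i)x\}$, which is at least $M/16$. Hence

$$F_{\mathcal C\setminus\{i\}}(t_0)\le F_{\mathcal C}(t_0)-2R\cdot2^{-r}M/64\le F_{\mathcal C}(t_0)-2RmD.$$

Adding all the selectors increases $F$ by at most $2R\sum_j\mathbb E|Z_j|\le2RmD$. Also, (7) gives $F_{\mathcal C}(t_0)=C-kD^2+\chi(t_0)\le C$. Therefore

$$\min_tF_S(t)\le F_S(t_0)\le C. \tag{11}$$

*Step 4: The alternative hypothesis.* Let $\Lambda$ be the sum of all weights, and set

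$$\delta=\frac{\Delta}{16R\Lambda^2},\qquad q_i=p_i+\delta w_ip_i(1-p_i).$$

All $p_i,q_i$ are rationals of polynomial length in $[1/3,2/3]$. Sensor $i$ has likelihood ratio $1+\delta w_i(X_i-p_i)$, so

$$|L_S-1-\delta T_S|\le e^{\delta\Lambda}-1-\delta\Lambda\le\delta^2\Lambda^2. \tag{12}$$

By (1), (6) and (12), the quantity $\frac{2R}{\delta}(1-\alpha-P_m(S,\alpha))$ is within $\Delta/8$ of $\min_tF_S(t)$. By (10) and (11), it is at least $C+(K-\frac14)\Delta$ for good selections and at most $C+(K-\frac34)\Delta$ for bad ones. Thus, with

$$\beta=1-\alpha-\frac{\delta}{2R}\big(C+(K-\tfrac12)\Delta\big),$$

we have $P_m(S,\alpha)\le\beta$ exactly when $S$ is good. Lemma 1(a) completes the proof. ■

*Corollary 1:* Given two product distributions on $\{0,1\}^n$ with rational parameters, it is $\mathrm{NP}^{\mathrm{PP}}$-complete to decide whether their marginals on some $\Omega$ coordinates have total variation distance at least a given rational. Equivalently, the decision version of selecting $\Omega$ binary features to minimize the Bayes error in a two-class naive Bayes model with equal priors is $\mathrm{NP}^{\mathrm{PP}}$-complete. □

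*Proof:* The distance is $\mathrm{TV}_S=\mathbb E(L_S-1)_+$ on our instances, and the Bayes error is $(1-\mathrm{TV}_S)/2$. A #P oracle computes the distance on any instance, which gives membership.

For hardness, use the construction above with $\alpha=1/2$. Then $t_0=\mathbb EW$, so $F_S(t_0)=2R\,\mathbb E(T_S)_+$. By (12), this is within $\Delta/8$ of $\frac{2R}\delta\mathrm{TV}_S$. Hence (10) and (11) again separate good selections from bad ones. ■

*Remark 1:* The formulation in [1] uses densities. Replacing each $X_i$ by $X_i+U_i$, with independent $U_i$ uniform on $[0,1)$, gives densities with the same likelihood ratios. The hardness in Theorem 1 therefore applies to that formulation as well. □

## IV. Inapproximability and Surrogates

The gap in Theorem 1 is exponentially small. We now obtain large multiplicative gaps by using strong signals. The first step is a gap for a tail probability under $H_0$. Write $W_S=\sum_{i\in S}w_iX_i$.

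*Lemma 4:* From an SSD instance, one can construct in polynomial time a core and selectors with positive integer weights and rational $p_i\in(0,1)$, an integer $t$, and a rational $\kappa\in(0,1)$, such that

$$P(W_S\ge t)\ \begin{cases}\ge1-\alpha+\kappa&\text{if $S$ is good},\\ \le1-\alpha-\kappa&\text{if $S$ is bad}.\end{cases}$$

For the instances of Lemma 1(b), the weights and $1/\kappa$ are polynomially bounded. □

*Proof:* Let $D=4KQ$, and let $M$ be the least power of two with $M\ge32mD$. Use the core with $s=1$, $\lambda=1-\alpha$ and $\pi=1/(4\ell)$. Set

$$\eta=\frac{\pi2^{-r}}{8m},\qquad\Delta=\pi^b(1-\pi)^{\ell-b}\Big(\frac\eta D\Big)^d,\qquad\kappa=\frac\Delta{8R}.$$

Give selector $j$ the weight $w_j=D+c_j$ and the probability $p_j=\eta/w_j$. Every selector then contributes the same mean $\eta$. By (F1), choose $p_*$ and an integer $t$ such that

$$t\equiv1+B+dD+M/2,\qquad t-t_0=\tfrac12+k\eta+\tfrac12(K-\tfrac34)\Delta. \tag{13}$$

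In particular, $|t-t_0|\le2$. The claimed size bounds follow from these definitions.

Suppose first that $S$ consists of the core and a set $J$ of $k$ selectors. Put $Z=\sum_{j\in J}w_jX_j$, so that $0\le Z\le2mD$ and $|B+dD-Z|\le M/4$. Apply Lemma 2(a) at $t-Z$ and average. By (13) and (F3),

$$R\big(P(W_S\ge t)-\lambda\big)=\tfrac12\Big(P(A+Z=B+dD)-(K-\tfrac34)\Delta\Big). \tag{14}$$

Since $D\ge Q$, the event $A+Z=B+dD$ requires exactly $d$ selectors to report 1. Its outcomes, on the items and selectors, are therefore the pairs counted by $\nu(J)$. Each has probability at most $\Delta$ and at least

$$\Delta(1-Q/D)(1-m\eta/D)\ge\Delta\big(1-\tfrac1{2K}\big).$$

Hence (14) is at least $\Delta/8$ if $\nu(J)\ge K$, and at most $-\Delta/8$ otherwise.

Now suppose that $S$ omits a core sensor $i$. Since $A<D$, Lemma 2(a), (F3) and (13) give

$$R\big(P(W\ge t)-\lambda\big)=t_0-t+\tfrac12<0.$$

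By Lemma 3, removing $i$ lowers this tail probability by at least $p_i2^{-r}/4\ge\pi2^{-r}/4$. The probability that any selector reports 1 is at most $m\eta=\pi2^{-r}/8$. Thus $P(W_S\ge t)\le\lambda-\pi2^{-r}/8\le\lambda-\kappa$. ■

*Theorem 2:* Fix a rational $\alpha\in(0,1)$ and $\epsilon\in(0,1)$. Consider inputs consisting of an SSNP instance of length $N$ and an integer $\gamma$.

(a) For tabulated instances with binary sensors, it is NP-hard to distinguish

$$\mathrm{OPT}(\alpha)\le2^{-\gamma}\qquad\text{from}\qquad\mathrm{OPT}(\alpha+N^{-\epsilon})>2^{N^{1-\epsilon}}\,2^{-\gamma}.$$

(b) For one-bit Gaussian instances, it is $\mathrm{NP}^{\mathrm{PP}}$-hard to distinguish

$$\mathrm{OPT}(\alpha)\le2^{-\gamma}\qquad\text{from}\qquad\mathrm{OPT}(\alpha+2^{-N^{\epsilon}})>2^{2^{N^{1-\epsilon}}}\,2^{-\gamma}.$$
□

*Proof:* Start from the $n$ sensors of Lemma 4, and let $\Gamma$ be a positive integer. Suppose that we realize them with null probabilities $p_i'$ and alternative probabilities $q_i$ satisfying

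$$\sum_i|p_i'-p_i|\le\kappa/4,\qquad2^{-\Gamma(w_i+1/(2n))}\le q_i\le2^{-\Gamma w_i}. \tag{15}$$

The first condition changes each probability in Lemma 4 by at most $\kappa/4$. Put $\gamma=\Gamma t-n$.

If $S$ is good, decide $H_0$ exactly when $W_S\ge t$. The false-alarm probability is at most $\alpha$. Every outcome with $W_S\ge t$ has $P_1$-probability at most $2^{-\Gamma t}$. There are at most $2^n$ outcomes, so

$$P_m(S,\alpha)\le2^{-\gamma}. \tag{16}$$

If $S$ is bad, every detector with $\mathbb E\phi\le\alpha+\kappa/4$ satisfies

$$\mathbb E\big[(1-\phi)\mathbf 1\{W_S\le t-1\}\big]\ge\kappa/2.$$

For an outcome $x$ with $W_S\le t-1$, (15) and $1-q_i\ge1/2$ give $L_S(x)\ge P_1(x)\ge2^{-n}2^{-\Gamma(t-1/2)}$. Therefore

$$P_m(S,\alpha+\kappa/4)\ge\kappa\,2^{\Gamma/2-2n-1}\,2^{-\gamma}. \tag{17}$$

It remains to realize (15) and choose $\Gamma$.

*Proof of (a):* Use Lemma 1(b), and take $p_i'=p_i$ and $q_i=2^{-\Gamma w_i}$. There is a polynomially bounded integer $\sigma$, independent of $\Gamma$, such that $n,1/\kappa\le\sigma$ and $\Gamma\le N\le\Gamma\sigma$.

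Choose $\Gamma=(16\sigma)^{\lceil1/\epsilon\rceil}$. Then $N^{-\epsilon}\le\kappa/4$ and $N^{1-\epsilon}\le\Gamma/16$. The factor multiplying $2^{-\gamma}$ in (17) is at least $2^{\Gamma/4}$, which proves (a).

*Proof of (b):* Use Lemma 1(a). Choose rationals $\zeta_i$ with $|\Phi(\zeta_i)-p_i|\le\kappa/(4n)$. Bisection finds them in polynomial time: they lie in a polynomially bounded interval, on which the Taylor series of $\Phi$ gives polynomially many bits in polynomial time.

Let $\Gamma=4^j$ and $z_i=\sqrt{2\Gamma w_i\ln2}$. Choose $\theta_i$ so that $\theta_i-\zeta_i$ is an integer in $[z_i,z_i+2]$. For $z\ge0$,

$$e^{-(z+1)^2/2-1}\le\Phi(-z)\le e^{-z^2/2}.$$

Hence $q_i=\Phi(\zeta_i-\theta_i)$ satisfies

$$e^{-3z_i-6}\,2^{-\Gamma w_i}\le q_i\le2^{-\Gamma w_i}.$$

There is a polynomially bounded integer $\sigma$, independent of $j$, such that $n$, $\log_2(1/\kappa)$ and all $\log_2w_i$ are at most $\sigma$, and $j\le N\le j\sigma$. Choose $j=(16\sigma)^{\lceil1/\epsilon\rceil}$. Then $3z_i+6\le(\Gamma\ln2)/(2n)$, so (15) holds. Also, $2^{-N^\epsilon}\le\kappa/4$ and $N^{1-\epsilon}\le j/16$. The factor in (17) is at least $2^{\Gamma/4}>2^{2^{j/16}}$, which proves (b). ■

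In part (a), NP cannot be replaced by $\mathrm{NP}^{\mathrm{PP}}$ unless PH collapses. This follows from the familiar device of rounding log-likelihood ratios; see [7], [9], [12] for related evaluation algorithms.

*Lemma 5:* For tabulated instances and rational $\epsilon\in(0,1]$, there is a function $f(S)$, computable in time polynomial in the input length and $1/\epsilon$, with

$$f(S)\le P_m(S,\alpha)\le(1+\epsilon)f(S).$$

Consequently, a selection within a factor $1+\epsilon$ of optimal can be found in polynomial time with an NP oracle. □

*Proof:* Round each sensor's likelihood ratio down to an integer power of $1+\epsilon/(2n)$. The product $\hat L_S$ of the rounded ratios satisfies $\hat L_S\le L_S\le(1+\epsilon)\hat L_S$. Define $f(S)$ by (1) with $\hat L_S$ in place of $L_S$.

The variable $\hat L_S$ takes polynomially many values, and repeated convolution gives its exact distribution under $H_0$. We obtain $f(S)$ by integrating $\hat L_S$ over the lowest $1-\alpha$ of this distribution. An NP oracle then minimizes $f$ by binary search. ■

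*Corollary 2:* Fix a rational $\alpha\in(0,1)$ and $\epsilon\in(0,1)$. Unless PH collapses, no polynomial-time algorithm with an oracle in PH can do either of the following:

(a) return an optimal selection for every tabulated instance with binary sensors;

(b) return a selection within a factor $2^{2^{N^{1-\epsilon}}}$ of optimal for every one-bit Gaussian instance.

In particular, neither guarantee holds for all optimizers of any rational-valued surrogate computable in polynomial time from the instance and the selection. □

*Proof:* Let $\psi$ be a formula in $v\ge1$ variables with $G$ satisfying assignments. Build a circuit $\varphi(y,z)$, with $y\in\{0,1\}$ and $z=(z_0,z')\in\{0,1\}^{v+1}$, as follows. For $z_0=0$, it accepts when $\psi(z')=y$. For $z_0=1$, it accepts when $y=0$ and $z'=0$.

The circuit accepts $G$ values of $z$ for $y=1$, and $2^v-G+1$ values for $y=0$. Exactly one of these counts reaches $K=2^{v-1}+1$, and the corresponding $y$ is the answer to MAJSAT for $\psi$.

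Apply the encoding in Lemma 1(a), followed by the reduction in Theorem 1 or Theorem 2(b). A good selection exists. By Step 4 of Theorem 1, or by (16) and (17), the algorithm's output, padded to size $\Omega$, is good. Its selectors determine $y$. Hence PP lies in a fixed level of PH, and PH collapses by [11].

Finally, an NP oracle finds an exact optimizer of any surrogate of the stated kind in polynomial time. ■

*Remark 2:* Corollary 2 also covers methods that construct a polynomial-size mixed-integer linear program in polynomial time and solve it exactly. In contrast, if the Gaussian observations are not quantized, it is optimal to select the $\Omega$ largest values of $|\theta_i|$. □

*Remark 3:* The reductions use numbers with many bits. In Theorem 2(b), the amplitudes are exponentially large and the miss probabilities are doubly exponentially small. Our results do not exclude approximation to a fixed additive error, approximation of the exponent $-\log P_m$ within a constant factor, or algorithms that relax $\alpha$ by a fixed constant. □

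## V. Conclusions

Correlation is not needed to make sensor selection for the Neyman-Pearson detector hard. For independent, equal-cost sensors with listed rational probabilities, the exact problem is $\mathrm{NP}^{\mathrm{PP}}$-complete. Approximation within any factor between $1+\epsilon$ and $2^{N^{1-\epsilon}}$ is NP-hard and can be achieved with an NP oracle. For one-bit Gaussian sensors specified by their thresholds and amplitudes, even approximation within $2^{2^{N^{1-\epsilon}}}$ is $\mathrm{NP}^{\mathrm{PP}}$-hard. Our argument leaves open whether the completeness result persists when each probability has only $O(\log n)$ bits.

## Appendix

*Proof of Lemma 1(a):* Given a Boolean circuit $\varphi(y,z)$ with $y\in\{0,1\}^k$ and an integer $K\ge1$, it is $\mathrm{NP}^{\mathrm{PP}}$-hard to decide whether some $y$ has at least $K$ accepting values of $z$. This problem contains E-MAJSAT [13].

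We use the usual digit encoding for subset sum [14]. Assume that all gates are NAND gates. For a gate with inputs $x_1,x_2$ and output $x_3$, introduce a slack bit $x_4$ and the equation

$$x_1+x_2+2x_3+x_4=3.$$

For each $(x_1,x_2)$, this equation has exactly one solution in bits, and that solution has $x_3=\mathrm{NAND}(x_1,x_2)$. Add an equation setting the circuit's output to 1. For each variable $x$ introduced so far, including the inputs, add a variable $\bar x$ and the equation $x+\bar x=1$.

Let there be $\ell$ variables in total, and write the equations as $E_i=\rho_i$ for $i=0,1,\dots$. Their solutions correspond bijectively to accepted pairs $(y,z)$, and each solution has $b=\ell/2$ ones. Let $a_1,\dots,a_\ell$ be the coefficients of the linear form

$$\sum_{j=1}^{k}2^{j-1}y_j+2^k\sum_i6^iE_i.$$

Set $B=2^k-1+2^k\sum_i6^i\rho_i$, $m=2k$, $d=k$, and $c=(1,2,\dots,2^{k-1},0,\dots,0)$.

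As $J$ ranges over sets of size $k$, the sum $c(J)$ takes every value in $\{0,\dots,2^k-1\}$. Since $0\le E_i\le5$, there are no carries. The form therefore equals $B-c(J)$ exactly when all equations hold and $y$ is the binary expansion of $2^k-1-c(J)$. Thus $\nu(J)$ is the number of accepting values of $z$ for this $y$. ■

*Proof of Lemma 1(b):* We reduce from Clique [14]. Take a graph on $[m]$ with at least one edge, and a clique size $2\le k\le m$. Set $c_v=v+(2m+1)v^2$. The sum $c_u+c_v$ determines $u+v$ and $u^2+v^2$, and hence determines $\{u,v\}$.

Let $B=4c_m+1$, $d=2$ and $K=k(k-1)/2$. Give each edge $uv$ an item $a_{uv}=B-c_u-c_v$. In a sum $a(I)+c(J')$ with $|J'|=2$, taking no item gives less than $B$, and taking two or more gives more than $B$. A single item gives $B$ exactly when $J'$ is its pair of endpoints. Thus $b=1$, and $\nu(J)$ is the number of edges inside $J$. ■

*Proof of Lemma 3:* Suppose first that $i$ is an item, filter or tuning sensor, so that $w_i\ge2M$. Condition on $Y'=Y-w_iX_i$. By (F2), some $u\in\{0,\dots,2^r-1\}$ satisfies $M/4\le t-Y'-Mu<5M/4$. This value of $u$ has probability $2^{-r}$ and gives the required event.

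Next, let $i$ be the ladder sensor of weight $2^jM$. Let $Y''$ be $Y$ without the spare sensor, and consider the event

$$(t-Y'')\bmod M\in[M/4,3M/4]. \tag{18}$$

By (2), the distribution of the filter sum modulo $M$ differs from the uniform distribution at no more than six residues. Conditioning on $A$ shows that (18) has probability at least $(M/2-6)/M\ge1/4$.

Given $Y''$ satisfying (18), put $u^*=\lfloor(t-Y'')/M\rfloor$. By (F2), $0\le u^*<2^r$. With probability $2^{-r}$, the other ladder sensors match the corresponding binary digits of $u^*$, and the spare sensor equals digit $j$ of $u^*$. There are then two cases.

- If this digit is 0, then $W'=Y''+Mu^*$, so $t-W'\in[M/4,3M/4]$.
- If it is 1, then $W'+w_i=Y''+Mu^*+M$, so $W'+w_i-t\in[M/4,3M/4]$.

Since $w_i\ge M$, both cases give the required event. Finally, the spare sensor is interchangeable with the ladder sensor of weight $M$. ■
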